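# Projected Model Counting on Tree Decompositions with One Rule and One Invariant

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the treewidth bounds for *projected model counting* (PMC) due to Fichte, Hecher, Morak, and Woltran. Given a CNF formula and a subset of its variables, PMC asks how many assignments to the subset extend to a model. Our algorithm deletes the leaves of a tree decomposition by a single rule, and it is correct because this rule preserves a single sum. It takes time $O(2^{2^{k+3}}n^2)$ on formulas of size $n$ and primal treewidth $k$, including the cost of arithmetic. We also prove the matching double-exponential lower bound under the exponential time hypothesis (ETH), by applying a construction of Lampis and Mitsou directly to PMC.

## 1 Introduction

Propositional encodings often contain auxiliary variables whose values should not affect the number of solutions. *Projected model counting* (PMC) accounts for this: it counts the assignments to a given set of *projection variables* that extend to a model of a formula $F$. The problem contains both SAT and #SAT, and it is complete for $\#\cdot\mathrm{NP}$ [8].

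When the primal graph of $F$ has treewidth $k$, dynamic programming solves SAT and #SAT with a single-exponential dependence on $k$ [14]. Fichte, Hecher, Morak, and Woltran [10] determined the dependence for PMC. They proved the upper bound $O(2^{2^{k+4}}\cdot\gamma(\|F\|)\cdot\|F\|)$, where $\gamma(n)\ge n$ is the cost of multiplying $n$-bit integers, and they excluded time $2^{2^{o(k)}}\cdot\|F\|^{o(k)}$ under ETH. Their algorithm, also used in the journal version [9], first solves SAT on a nice tree decomposition and purges the rows that do not extend to models. A second pass traces rows to their origins and applies inclusion–exclusion twice at each node.

The simplest later proof known to us is that of Capelli and Mengel [3]. They compile $F$ into a complete structured d-DNNF circuit of bounded width. They then remove the auxiliary variables by a subset construction, which classifies partial assignments by their *shapes*, and count the models of the new circuit. This gives the dependence $2^{2^{O(k)}}$, and the method extends to incidence treewidth and to further quantifier blocks. Another route, taken by Bannach and Hecher [1], is to encode PMC into #SAT along the decomposition.

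**New Contributions.**

1. We *solve PMC by one elimination rule* in time $O(2^{2^{k+3}}\cdot\|F\|^2)$, where $k$ is the primal treewidth. This implies the upper bound of [10]. The proof needs no nice decomposition, purging, inclusion–exclusion, or intermediate circuit. It also does not describe what each table entry counts, which is the main step in both [10] and [3]. Instead, one elementary identity shows that one number never changes.

   The ingredients have precedents. The rule is a form of bucket elimination [6], and the functions in our tables play the role of the shapes in [3]. Algorithms for deciding quantified Boolean formulas, by Chen [5] and by Charwat and Woltran [4], already maintain collections of constraints, split them on outer variables, and quantify away innermost ones. Our rule is a counting version of that idea.

2. We include a full proof of the *lower bound under ETH*, which [10] derives from a theorem of Lampis and Mitsou [13] on $\exists\forall$-SAT. The construction is that of Lampis and Mitsou, and we claim no novelty for it. We only remove the detour through quantified formulas.

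## 2 Preliminaries

**Satisfiability.** A *formula* $F$ is a set of clauses, and a clause is a set of literals. We write $\mathrm{var}(F)$ for the variables of $F$, assumed non-empty, and $\|F\|$ for its size. A *function over* a set $V$ of variables maps the assignments $V\to\{0,1\}$ to the truth values $\bot,\top$. We also regard it as a function over every superset of $V$, and we identify a formula with the function it defines. A function is *satisfiable* if it takes the value $\top$.

Let $f$ be a function over $V$ and let $Y\subseteq V$. For an assignment $\alpha$ to $Y$, the function $f_{|\alpha}$ over $V\setminus Y$ results from fixing $Y$ according to $\alpha$. We write $\exists Y.f$ for the disjunction of $f_{|\alpha}$ over all such $\alpha$. The empty set has exactly one assignment.

**Projected Model Counting.** An instance of PMC consists of a formula $F$ and a set $P\subseteq\mathrm{var}(F)$. With $P$ fixed, we define for a function $f$ over $V$

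$$\mathrm{pmc}_V(f):=\bigl|\{\alpha\colon V\cap P\to\{0,1\}\;\mid\; f_{|\alpha}\text{ is satisfiable}\}\bigr|.$$

The task is to compute the *projected model count* $\mathrm{pmc}_{\mathrm{var}(F)}(F)$.

**Example 1.** Let $F=\{a\vee p_1,\ a\vee p_2,\ \neg a\vee p_3\}$ and $P=\{p_1,p_2,p_3\}$. The formula has six models. Since $\exists a.F=(p_1\wedge p_2)\vee p_3$, its projected model count is five.

**Computational Complexity.** We use a random access machine with words of logarithmic length. Counters are charged by their bits, with schoolbook arithmetic: for numbers of $a$ and $b$ bits, addition costs $O(a+b)$ and multiplication costs $O(ab)$. ETH [12] asserts that there is an $\varepsilon>0$ for which no algorithm decides satisfiability of 3-CNF formulas with $n$ variables in time $O(2^{\varepsilon n})$.

**Tree Decompositions and Treewidth.** A *tree decomposition* (TD) of a graph is a rooted tree $T$ with a set $\chi(t)$ of vertices, called a *bag*, at every node $t$. It must satisfy two conditions:

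- (i) Every vertex and every edge is contained in a bag.
- (ii) A vertex that belongs to two bags belongs to all bags on the path between them.

The *width* is the largest bag size minus one, and the *treewidth* of the graph is the least width of its TDs.

We use two standard facts, on which [10] also relies. First, in any TD, every clique is contained in a bag [7, Chapter 12]. Second, for a graph with $N$ vertices and treewidth $k$, a TD of width $k$ with $O(N)$ nodes can be computed in time $2^{O(k^3)}\cdot N$ [2].

## 3 Leaf Elimination on TDs for SAT

The *primal graph* of $F$ has vertex set $\mathrm{var}(F)$, with two variables adjacent when they share a clause. By a TD or the treewidth of $F$ we mean that of this graph. For a node $t$, let $F_t$ be the conjunction of the clauses whose variables all lie in $\chi(t)$. The variables of a clause form a clique, so

$$F=\bigwedge_t F_t. \tag{1}$$

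We will repeatedly delete leaves of $T$. This preserves Condition (ii).

**Observation 1.** *Suppose that Condition (ii) holds, and let $t$ be a leaf with parent $s$. Then the variables of $X=\chi(t)\setminus\chi(s)$ occur in the bag of no other node.*

*Proof.* The path from $t$ to any other node contains $s$. ∎

This observation underlies the classical elimination algorithm for SAT [6]. Each node $t$ holds one function $f_t$, initially $F_t$. To delete a leaf $t$, one replaces $f_s$ by $f_s\wedge\exists X.f_t$. The conjunction of all functions is satisfiable after this step exactly if it was satisfiable before.

## 4 Counting Projected Models by Leaf Elimination

We change this step in one respect. The projection variables in $X$ are assigned in all possible ways, and every result is kept separately. A node $t$ therefore holds a *table* $\tau_t$, which is a multiset of functions over $\chi(t)$. We write multisets in square brackets.

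> **Listing 1:** Algorithm ELIM.
>
> **In:** An instance $(F,P)$ and a TD $(T,\chi)$ of $F$.
> **Out:** The projected model count.
>
> 1. Add a new root $r$ with $\chi(r)=\emptyset$ above the old root.
> 2. Set $\tau_t\leftarrow[\,F_t\,]$ for every node $t$.
> 3. While there is a leaf $t\neq r$, let $s$ be its parent, let $X=\chi(t)\setminus\chi(s)$, set
> $$\tau_s\leftarrow\bigl[\,h\wedge\exists(X\setminus P).f_{|\alpha}\;\bigm|\;h\in\tau_s,\ f\in\tau_t,\ \alpha\colon X\cap P\to\{0,1\}\,\bigr],$$
> and delete $t$.
> 4. Return the multiplicity of $\top$ in $\tau_r$.

We call one iteration of Line 3 a *round*. The functions it produces are over $\chi(s)$, since $\chi(t)\setminus X\subseteq\chi(s)$.

A table is stored as an array of multiplicities, indexed by truth tables. A round starts a new array of zeros. For each triple $(h,f,\alpha)$, it multiplies the counters of $h$ and $f$ and adds the product to the new counter of $h\wedge\exists(X\setminus P).f_{|\alpha}$.

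**Example 2.** For the instance of Example 1, take the path $t_1,t_2,t_3$ with root $t_3$ and bags $\chi(t_i)=\{a,p_i\}$. Initially, $\tau_{t_i}$ holds the $i$-th clause and $\tau_r=[\top]$. The three rounds are as follows.

| Deleted leaf | $X$ | New table of the parent |
|---|---|---|
| $t_1$ | $\{p_1\}$ | $[\,a,\ \ a\vee p_2\,]$ |
| $t_2$ | $\{p_2\}$ | $[\,3\times(a\wedge p_3),\ \ \neg a\vee p_3\,]$ |
| $t_3$ | $\{a,p_3\}$ | $[\,3\times\bot,\ \ 5\times\top\,]$ |

The algorithm returns five.

## 5 Runtime (Upper and Lower Bounds)

The upper bound comes from counting the functions over a bag.

**Theorem 1.** *On an instance $(F,P)$ and a TD of the primal graph of $F$ with width $k$ and $g$ nodes, ELIM takes time $O(2^{2^{k+3}}\cdot\|F\|\cdot g)$.*

*Proof.* The truth table of each $F_t$ is computed in time $2^{O(k)}\cdot\|F\|$. There are at most $2^{2^{k+1}}$ functions over a bag. Hence each of the $g$ rounds handles at most $2^{2^{k+2}}\cdot 2^{k+1}$ triples. A triple requires time $2^{O(k)}$ for its truth table, one multiplication, and one addition.

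It remains to bound the cost of arithmetic. Counted with repetitions, the table of a node $u$ has $2^{b_u}$ elements, where initially $b_u=0$ and a round replaces $b_s$ by $b_s+b_t+|X\cap P|$. By Observation 1, no variable belongs to $X$ in two rounds. Thus $\sum_u b_u\le|P|$ at all times, where $u$ ranges over the remaining nodes. In particular, every counter has at most $|P|+1$ bits, and the arithmetic for a triple costs $O(b_sb_t+\|F\|)$.

A round increases $\sum_u b_u^2$ by at least $2b_sb_t$, and this sum never exceeds $|P|^2$. So the products $b_sb_t$ of all rounds add up to at most $|P|^2\le(k+1)\cdot g\cdot\|F\|$. The total time is therefore $2^{2^{k+2}+O(k)}\cdot\|F\|\cdot g$, which is within the claimed bound. ∎

**Corollary 1.** *On an instance $(F,P)$ of primal treewidth $k$, computing a TD and running ELIM takes time $O(2^{2^{k+3}}\cdot\|F\|^2)$.*

*Proof.* We build the primal graph in time $O(\|F\|^2)$. We then compute a TD of width $k$ with $O(\|F\|)$ nodes in time $2^{O(k^3)}\cdot\|F\|$ and apply Theorem 1. ∎

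For the lower bound, logarithmically many auxiliary variables select a falsified clause. This is the construction of Lampis and Mitsou [13], in the complemented form also described by Grigorjew and Lampis [11].

**Theorem 2.** *Assuming ETH, no algorithm solves PMC in time $2^{2^{o(k)}}\cdot\|F\|^{o(k)}$, where $k$ is the primal treewidth of the input formula $F$.*

*Proof.* Let $G$ be a 3-CNF formula with $n\ge1$ variables and without the empty clause. It has at most $(2n)^3$ clauses. Take a set $Y$ of $k=\lceil 3\log_2(2n)\rceil$ fresh variables and a surjection $\beta\mapsto c_\beta$ from the assignments to $Y$ onto the clauses of $G$. Let $d_\beta$ be the clause with variables $Y$ that is falsified only by $\beta$. In polynomial time, we construct

$$F:=\{\,d_\beta\vee\neg\ell\;\mid\;\beta\colon Y\to\{0,1\},\ \ell\in c_\beta\,\},\qquad P:=\mathrm{var}(G).$$

Then $F_{|\beta}=\neg c_\beta$ for every $\beta$, and so $\exists Y.F=\neg G$. Hence $G$ is satisfiable if and only if the projected model count of $(F,P)$ is less than $2^n$.

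The bags $Y\cup\{x\}$ for $x\in P$, arranged in a path, form a TD of $F$. Each of them is a clique, so $F$ has treewidth exactly $k=\Theta(\log n)$. An algorithm as in the statement would thus decide $G$ in time $n^{O(1)}+2^{n^{o(1)}}\cdot n^{o(\log n)}=2^{o(n)}$, contrary to ETH. ∎

## 6 Correctness of the Algorithm

Correctness rests on the following identity.

**Lemma 1.** *Let $X\subseteq V$, let $f$ be a function over $V$, and let $H$ be a function over $V\setminus X$. Then*

$$\mathrm{pmc}_V(H\wedge f)=\sum_{\alpha\colon X\cap P\to\{0,1\}}\mathrm{pmc}_{V\setminus X}\bigl(H\wedge\exists(X\setminus P).f_{|\alpha}\bigr).$$

*Proof.* Split an assignment to $V\cap P$ into its part $\alpha$ on $X\cap P$ and the remainder $\beta$. Since $H$ does not depend on $X$,

$$\bigl(H\wedge\exists(X\setminus P).f_{|\alpha}\bigr)_{|\beta}=\exists(X\setminus P).(H\wedge f)_{|\alpha\cup\beta}.$$

Existential quantification does not affect satisfiability, so both sides of the claim count the same pairs $(\alpha,\beta)$. ∎

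**Theorem 3.** *For every instance $(F,P)$ and every TD of $F$, ELIM returns the projected model count.*

*Proof.* Between rounds, let $V$ be the union of the remaining bags. A *selection* picks one element $f_u\in\tau_u$ for every remaining node $u$, where repeated elements count as different picks. Define

$$\Phi:=\sum_{\text{selections }(f_u)}\mathrm{pmc}_V\Bigl(\bigwedge_u f_u\Bigr).$$

At the start there is only one selection, and $\Phi$ is the projected model count by (1). At the end only $r$ remains and $V=\emptyset$, so $\Phi$ is the multiplicity of $\top$ in $\tau_r$. It suffices to show that a round preserves $\Phi$.

Consider the round that deletes the leaf $t$ with parent $s$. By Observation 1, the new union of the bags is $V\setminus X$, and for each selection, $H=\bigwedge_{u\ne t}f_u$ is a function over $V\setminus X$. Lemma 1 with $f=f_t$ gives

$$\Phi=\sum_{(f_u)}\ \sum_{\alpha\colon X\cap P\to\{0,1\}}\mathrm{pmc}_{V\setminus X}\Bigl(\bigl(f_s\wedge\exists(X\setminus P).(f_t)_{|\alpha}\bigr)\wedge\bigwedge_{u\ne s,t}f_u\Bigr).$$

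By Line 3, picking a triple $(f_s,f_t,\alpha)$ is the same as picking an element of the new table $\tau_s$. Hence the right-hand side is the value of $\Phi$ after the round. ∎

Together with Corollary 1, this yields the upper bound.

**Corollary 2.** *PMC can be solved in time $O(2^{2^{k+3}}\cdot\|F\|^2)$ on instances $(F,P)$ of primal treewidth $k$.*

## 7 Conclusions

The elimination algorithm for SAT counts projected models once each node holds a multiset of functions in place of one function. Its correctness follows from one preserved sum. The double exponential in its runtime comes from the number of Boolean functions over a bag, and under ETH it cannot be reduced to $2^{2^{o(k)}}$. Our bounds do not determine the least constant $c$ for which PMC can be solved in time $2^{c\cdot 2^k}\cdot\|F\|^{O(1)}$.
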